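# Convergence Rates for the Discrete-time Approximation of Partially Observed Control Problems with Lipschitz Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Tan and Tang proved that the values $V_h$ of locally consistent discrete-time schemes converge to the value $V$ of a partially observed diffusion control problem, and left the rate open. We obtain rates for bounded Lipschitz coefficients and Lipschitz rewards, all $1/2$-Hölder in time. The volatility may be controlled, while the observation function is not. If the increments of the scheme have $q$-th moments of order $h^{q/2}$, with $2<q\le4$, then $|V_h-V|\le Ch^{1/2-1/q}$ without any ellipticity. Under the third-moment condition of Li, Tan and Tang, the exponent is $1/6$. The bound improves to $Ch^{1/2}\log(1/h)$ for Euler schemes with sub-Gaussian noise, again without ellipticity, and for uniformly elliptic Markov chains with jumps of order $\sqrt h$ and Lipschitz transition laws. For this improvement the observation increments are Gaussian, or they are finitely supported and the observation function is Lipschitz in time and $C^{1,1}$ in space. The exponents $1/2-1/q$ and $1/2$ are optimal for these classes of schemes.

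## 1. Introduction

Control problems in which the state is seen only through a noisy measurement have a long history; see Fleming and Pardoux [11], El Karoui, Huu Nguyen and Jeanblanc-Picqué [9], and Bensoussan [4]. They can rarely be solved in closed form, so one replaces them by discrete-time problems. This paper estimates the resulting error.

Let $A$ be a compact metric space. The signal is the $\mathbb R^d$-valued diffusion
$$X^u_t=x_0+\int_0^tb(s,X^u_s,u_s)\,ds+\int_0^t\sigma(s,X^u_s,u_s)\,dB_s. \tag{1.1}$$
The controller observes a process $Y$ with drift $p(t,X^u_t)$ and independent Brownian noise. We work under the reference probability $\mathbb Q$, for which $(B,Y)$ is a standard Brownian motion in $\mathbb R^{d'}\times\mathbb R^k$. Let $\mathcal U$ be the set of $A$-valued processes that are progressively measurable for the filtration of $Y$. The value is
$$V=\sup_{u\in\mathcal U}\mathbb E\Big[L^u_T\Big(\int_0^TK(s,X^u_s,u_s)\,ds+G(X^u_T)\Big)\Big],\qquad L^u_t=1+\int_0^tL^u_s\,p(s,X^u_s)\cdot dY_s. \tag{1.2}$$

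Bensoussan and Runggaldier [5] discretized this problem when only the drift is controlled. The closest work to ours is that of Li, Tan and Tang [19]. Using the weak convergence method of Kushner and Dupuis [17], they proved that $V_h\to V$ for a general class of schemes, with controlled and possibly degenerate volatility. They observed the order $1/2$ in a linear-quadratic experiment and asked for a rate.

Further qualitative results are due to Pradhan and Yüksel [21], Demirci, Pradhan and Yüksel [8], and Laurière, Tan and Yang [18]. The last two papers contain Euler estimates of order $\sqrt h$ for Gaussian noise and a given piecewise constant control. Those estimates do not measure the loss from restricting the controls or from changing the law of the noise. The quantitative results of Bayraktar, Ekren, He and Zhang [3] concern the number of particles.

Under full observation, piecewise constant controls were shown to give order $1/6$ by Krylov [15], and order $1/4$ by Jakobsen, Picarelli and Reisinger [14]. See [6] for order $1/4$ in McKean–Vlasov control, and [16] for order $1/6$ in the sublinear central limit theorem with third moments. We know of no earlier rate for the schemes of [19].

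We prove the following for Lipschitz data that are $1/2$-Hölder in time, with $b,\sigma,p$ bounded.

* Every locally consistent scheme with moments of order $q\in(2,4]$ converges at order $1/2-1/q$ (Theorem 2.1).
* The error is $O(\sqrt h\log(1/h))$ for sub-Gaussian Euler schemes, and for uniformly elliptic chains with jumps of order $\sqrt h$ and Lipschitz transition laws (Theorem 2.2). The observation increments are Gaussian, or finitely supported if $p$ is Lipschitz in $t$ and $C^{1,1}$ in $x$.
* Neither exponent can be increased (Proposition 3.1).

The proofs use no Bellman equation. We mollify the discrete filter, realize it as the filter of a diffusion, and couple this diffusion with a Gaussian chain. This step uses the mimicking idea of Gyöngy [13] and the superposition principle of Figalli [10] and Trevisan [22]; see [1] for an earlier comparison of the marginals of a scheme through its Fokker–Planck equation. To pass the order $1/4$, we use the fact that the filter can dissipate only $O(\log(1/h))$ entropy.

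The law of the observation noise is changed by letting the controller simulate one observation sequence from another, with a delay $\delta$. A direct estimate prices this delay at $\sqrt\delta$. For smoother $p$, the entropy bound lowers the price to $\delta\sqrt{\log(1/h)}$. The underlying link between entropy and backward drift goes back to Föllmer [12].

Section 2 describes the schemes and states the main theorems. Section 3 treats examples and lower bounds. Section 4 introduces relaxed controls and a Gaussian reference problem, and Section 5 contains the proofs of the main theorems.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle y\rangle=(1+|y|^2)^{1/2}$, and $\mathcal W_r$ for the Wasserstein distance. The symbols $\mathbb E$ and $\|\cdot\|_r$ refer to $\mathbb Q$. The step $h$ is always sufficiently small, and $\ell:=\log(1/h)$. Constants $c,C>0$ depend neither on $h$ nor on the control. For probability densities we use freely
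$$\int(\sqrt f-\sqrt g)^2\le \mathrm{KL}(f\|g)\le\int\frac{(f-g)^2}{g}.$$

## 2. Discrete-time approximation of the partially observed problem

Let $\varpi$ be a nondecreasing modulus of continuity. We assume the following.

**(A1)** The functions $b,\sigma,p$ are bounded and continuous, and each $f\in\{b,\sigma,p\}$ satisfies
$$|f(t,x,a)-f(t',x',a)|\le C\big(|x-x'|+\varpi(|t-t'|)\big).$$

**(A2)** The functions $K,G$ are continuous. With $w(x)=e^{c_0|x|}$ for some $c_0\ge0$,
$$|K(t,x,a)-K(t',x',a)|+|G(x)-G(x')|\le C\big(w(x)+w(x')\big)\big(|x-x'|+\varpi(|t-t'|)\big).$$

### 2.1. Discrete-time schemes

We use the schemes of [19]. Let $h=T/n$ and $t_i=ih$. Let $\eta_1,U_1,\dots,\eta_n,U_n$ be independent, with $\eta_i\in\mathbb R^k$ and $U_i$ uniform on $[0,1]$. Given a Borel kernel $H_h$, set $X_0=x_0$, $L_0=1$ and
$$X_{i+1}=X_i+H_h(t_i,X_i,u_i,U_{i+1}),\qquad L_{i+1}=L_i\big(1+p(t_i,X_i)\cdot\eta_{i+1}\big).$$
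The discrete value is
$$V_h=\sup_u\mathbb E\Big[L_n\Big(h\sum_{i<n}K(t_i,X_i,u_i)+G(X_n)\Big)\Big],$$
where each $u_i$ is an $A$-valued Borel function of $\eta_1,\dots,\eta_i$.

**Assumption 2.1.** For some $q>2$, the variables $\eta_i$ and $H=H_h(t_i,x,a,U_1)$ satisfy, uniformly in $(i,x,a)$,
$$\mathbb E\eta_i=0,\quad \operatorname{Var}\eta_i=hI,\quad \mathbb EH=hb(t_i,x,a),\quad\operatorname{Var}H=h\sigma\sigma^{\mathsf T}(t_i,x,a),$$
$$\mathbb E|\eta_i|^q+\mathbb E|H|^q\le Ch^{q/2}.$$
If $c_0>0$, we also require $\mathbb Ee^{v\cdot H}\le1+C(v)h$ for every $v\in\mathbb R^d$.

**Remark 2.1.** In [19], $q=3$ and the last condition is printed with $e^{c|H|}$ in place of $e^{v\cdot H}$. That version implies ours. It also gives $\mathbb E|H|\le Ch$, hence $(\mathbb E|H|^2)^2\le\mathbb E|H|\,\mathbb E|H|^3\le Ch^{5/2}$, which forces $\sigma=0$. The examples of [19] satisfy the version above.

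The faster rate needs more structure. We call $\xi$ sub-Gaussian if $\mathbb Ee^{c|\xi|^2}<\infty$ for some $c>0$.

**Assumption 2.2.** (i) One of the following holds.

* **(E)** $H_h(t_i,x,a,U_1)$ has the law of $hb(t_i,x,a)+\sqrt h\,\sigma(t_i,x,a)\xi$, for a fixed centered sub-Gaussian vector $\xi$ with identity covariance.
* **(M)** $\sigma\sigma^{\mathsf T}\ge cI$ and $|H_h|\le C\sqrt h$. The laws of $H_h(t_i,x,a,U_1)$ and $H_h(t_i,x',a,U_1)$ are at $\mathcal W_1$-distance at most $C\sqrt h\,|x-x'|$.

(ii) The law of $\eta_i/\sqrt h$ does not depend on $(i,h)$, and is either Gaussian or finitely supported. In the finitely supported case, $p$ is uniformly Lipschitz in $t$ and $D_xp$ is uniformly Lipschitz in $x$.

### 2.2. Main convergence theorems

**Theorem 2.1.** *Let (A1), (A2) and Assumption 2.1 hold with $q\in(2,4]$. Then*
$$|V_h-V|\le C\big(h^{1/2-1/q}+\varpi(h^{1-2/q})\big).$$

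**Theorem 2.2.** *Let (A1), (A2) and Assumptions 2.1 and 2.2 hold. Then*
$$|V_h-V|\le C\big(\sqrt h\,\log(1/h)+\varpi(h)\big).$$

For $\varpi(t)=\sqrt t$, the second term in each bound is absorbed by the first.

**Remark 2.2.** Theorem 2.1 implies the convergence theorem of [19], with any $q>2$ in place of $q=3$. Indeed, under the exponential moment condition, replacing $(K,G)$ by $(K',G')$ changes $V$ and $V_h$ by at most $C(c)\sup e^{-c|x|}(|K-K'|+|G-G'|)$, for any $c>0$. Continuous rewards of exponential growth can be approximated in this sense by bounded rewards that are Lipschitz in $(t,x)$.

We do not know whether the logarithm in Theorem 2.2 is needed. We also do not determine the optimal rate for $q>4$ without Assumption 2.2.

## 3. Implementable schemes and optimality of the exponents

### 3.1. Two implementable schemes

**Example 3.1.** The binomial and Gaussian Euler schemes of [19, Example 2.1] satisfy (E), as do their multidimensional versions. The volatility may be controlled and degenerate.

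**Example 3.2.** Let $d=1$ and $h=c^\circ\Delta x^2$, with $c^\circ=1/(\|b\|_\infty^2+\|\sigma\|^2_\infty)$. The trinomial scheme implemented in [19] jumps by $\pm\Delta x$ with probabilities
$$\tfrac12\Big((\sigma^2+hb^2)\frac h{\Delta x^2}\pm b\,\frac h{\Delta x}\Big),$$
and otherwise stays in place. If $\inf\sigma^2>0$, these numbers are probabilities for small $h$. They are Lipschitz in $x$ uniformly in $h$, so (M) holds.

With the observation increments $\eta_i=\pm\sqrt h$ and with $p$ as in Assumption 2.2(ii), Theorem 2.2 applies to both examples. Here $V_h$ is the exact value of the discrete problem; a further quantization of the filter is not included.

### 3.2. Lower bounds

**Proposition 3.1.** *There is a time-homogeneous problem satisfying (A1) and (A2) with the following properties.*

*(i) For every $q>2$, some scheme satisfying Assumption 2.1, including its exponential condition, has $V_h-V\ge ch^{1/2-1/q}$.*

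*(ii) The binomial Euler scheme has $V_h-V\ge(1-2^{-1/2})\sqrt h$.*

*Proof.* Take $d=d'=2$, $T=1/4$, $x_0=0$, $A=[0,1]$ and $\sigma=aI$. Let $b$, $p$ and $K$ vanish, and set
$$G(x)=|x_1|-|e\cdot x|,\qquad e=(1,1)/\sqrt2.$$
Given $Y$, the vector $X^u_T$ is a centered isotropic Gaussian. Hence $V=0$.

(i) Put $\kappa=h^{1/2-1/q}$. Use the Gaussian Euler kernel for $a\ne\kappa$. For $a=\kappa$, let $H=\kappa(\theta e+\sqrt hNe^\perp)$. Here $N$ is standard normal, and $\theta$ is independent of $N$, equal to $\pm1$ with probability $h/2$ each and to $0$ otherwise. Then $\operatorname{Var}H=\kappa^2hI$ and $\kappa^qh=h^{q/2}$, so Assumption 2.1 holds.

Under the constant control $\kappa$, we have $\mathbb E|e\cdot X_n|\le\kappa T$. Jensen's inequality gives $\mathbb E|(X_n)_1|\ge\kappa\sqrt{T/\pi}$. Since $\sqrt{T/\pi}>T$, the claim follows.

(ii) Let $\xi$ be uniform on $\{\pm1\}^2$. Use the action $1$ in the first step and $0$ afterwards. The reward is $\sqrt h\,\mathbb EG(\xi)=(1-2^{-1/2})\sqrt h$. ∎

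## 4. Relaxed formulation and a Gaussian reference problem

From now on, (A1), (A2) and Assumption 2.1 are in force.

### 4.1. Relaxed controls

**Definition 4.1.** An *environment* for $\eta=(\eta_i)$ is a probability space, with measure $\mathbb Q$, carrying a filtration $(\mathcal G_i)$ and a copy of $\eta$ such that $\eta_{i+1}$ is $\mathcal G_{i+1}$-measurable and independent of $\mathcal G_i$. A *relaxed control* is an environment together with an adapted process $(\nu_i)$ of probability measures on $A$.

For a function $f(t,x,a)$, write $f_i(x)=\int f(t_i,x,a)\,\nu_i(da)$. Set $\bar\sigma_i=((\sigma\sigma^{\mathsf T})_i)^{1/2}$. Fix a Borel map $\alpha$ such that $\alpha(\nu,\vartheta)$ has law $\nu$ when $\vartheta$ is uniform on $[0,1]$. We consider two chains of the form
$$X_{i+1}=X_i+H_i(X_i,\omega_{i+1}),\qquad X_0=x_0,$$
where the $\omega_i$ are i.i.d. and independent of $\mathcal G_n$.

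* For the *scheme*, $\omega=(\vartheta,U)$ and $H_i(x,\omega)=H_h(t_i,x,\alpha(\nu_i,\vartheta),U)$.
* For the *Gaussian chain*, $\omega\sim N(0,I_d)$ and $H_i(x,\omega)=hb_i(x)+\sqrt h\,\bar\sigma_i(x)\omega$.

In both cases the reward is $\mathbb E[L_n\Phi]$, where
$$L_i=\prod_{j<i}\big(1+p_j(X_j)\cdot\eta_{j+1}\big),\qquad\Phi=h\sum_{i<n}K_i(X_i)+G(X_n).$$
We denote it by $J_h(\nu)$ for the scheme and by $\bar J(\nu)$ for the Gaussian chain. The suprema over all relaxed controls are $V_h[\eta]$ and $\bar V[\eta]$.

Every change of measure below preserves the conditional law of $\omega_{i+1}$ given $\mathcal G_{i+1}$ and the earlier noises. Under $\mathbb Q$ and under all these measures, Assumption 2.1 therefore gives
$$\mathbb E\big[(1+|X_i|)^2w(X_i)^2\big]+\mathbb E\Phi^2\le C. \tag{4.1}$$
For Euler chains with sub-Gaussian noise, and for $X^u$, all higher moments are bounded as well.

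**Lemma 4.1.** *The two suprema do not change if each $\nu_i$ is required to be a function of $\eta_1,\dots,\eta_i$. Moreover, $V_h[\eta]=V_h$.*

*Proof.* The rewards depend only on the law of $(\nu,\eta)$. By successive disintegration, this law can be realized with $\nu_i$ a Borel function of $\eta_1,\dots,\eta_i$ and of one variable independent of $\eta$. Conditioning on that variable proves the first claim.

For the scheme, the martingale property of $L$ gives
$$\mathbb E[L_nK_i(X_i)]=\mathbb E[L_nK(t_i,X_i,\alpha(\nu_i,\vartheta_{i+1}))].$$
Conditioning also on $(\vartheta_i)$ expresses $J_h(\nu)$ as an average of rewards of ordinary controls. Conversely, ordinary controls are Dirac-valued relaxed controls. ∎

### 4.2. Two stability estimates

Araki and Yamagami [2] proved that the map $S\mapsto(S^*S)^{1/2}$ is $\sqrt2$-Lipschitz for the Hilbert–Schmidt norm. Hence, for square integrable vector- or matrix-valued functions $f,g$ on any measure space,
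$$\Big|\Big(\int ff^{\mathsf T}\Big)^{1/2}-\Big(\int gg^{\mathsf T}\Big)^{1/2}\Big|^2\le2\int|f-g|^2. \tag{4.2}$$
In particular, $\bar\sigma_i$ inherits from $\sigma$ its boundedness and its regularity in $(t_i,x)$.

**Lemma 4.2.** *Let $r\ge2$. Let $(\zeta_j)_{j\le n}$ and $(\zeta'_j)_{j\le n}$ be martingale differences for one filtration, with conditional $L^r$ norms at most $C\sqrt h$. Put $L_i=\prod_{j\le i}(1+\zeta_j)$ and $L'_i=\prod_{j\le i}(1+\zeta'_j)$. Then*
$$\|L_i\|_r\le C,\qquad\|L_i-L_i'\|_r^2\le C\sum_{j<i}\|L_j(\zeta_{j+1}-\zeta'_{j+1})\|_r^2.$$

*Proof.* The inequalities of Burkholder and Minkowski give $\|\sum d_j\|_r^2\le C\sum\|d_j\|_r^2$ for martingale differences $d_j$. Apply this to $d_j=L_j\zeta_{j+1}$ and to $d_j=(L_j-L_j')\zeta'_{j+1}+L_j(\zeta_{j+1}-\zeta'_{j+1})$, and use Gronwall's lemma. ∎

The discrete likelihood can be negative, which we remedy by truncation. Let $\hat\eta_i$ be obtained from $\eta_i1_{\{|\eta_i|\le c\}}$, with $c$ small, by centering and normalizing the covariance to $hI$. Before normalization, the covariance is $h(I+O(h^{q/2-1}))$. Thus $\hat\eta$ satisfies Assumption 2.1, and
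$$\|p\|_\infty|\hat\eta_i|\le\tfrac12,\qquad\|\eta_i-\hat\eta_i\|_2^2\le Ch^{q/2}.$$
Lemmas 4.1 and 4.2, together with (4.1), give
$$|V_h[\eta]-V_h[\hat\eta]|+|\bar V[\eta]-\bar V[\hat\eta]|\le Ch^{(q-2)/4}. \tag{4.3}$$

### 4.3. Comparison with the continuous-time problem

Let $\gamma$ denote a sequence of independent $N(0,hI_k)$ variables.

**Lemma 4.3.** $|V-\bar V[\gamma]|\le C(\sqrt h+\varpi(h))$.

*Proof.* Let $\mathcal G_i=\sigma(Y_s:s\le t_i)$ and $\eta_{i+1}=Y_{t_{i+1}}-Y_{t_i}$. Given an adapted $\nu$, put $u_s=\alpha(\nu_i,(s-t_i)/h)$ on $I_i=[t_i,t_{i+1})$, and define
$$X_{i+1}=X_i+\int_{I_i}b(t_i,X_i,u_s)\,ds+\int_{I_i}\sigma(t_i,X_i,u_s)\,dB_s.$$
Conversely, given $u\in\mathcal U$, use this formula for $i\ge1$ with $I_i=[t_{i-1},t_i)$, and set $\nu_i=h^{-1}\int_{I_i}\delta_{u_s}ds$. In that case the first step uses a fixed action and independent noise.

In both cases $\nu$ is adapted and, conditionally on $Y$, the sequence $(X_i)$ has the law of the Gaussian chain. The usual strong Euler estimate gives, for every $r$,
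$$\|X^u_t-X_i\|_r\le C_r(\sqrt h+\varpi(h))\qquad\text{for }|t-t_i|\le h.$$
Hence $L^u_{t_{i+1}}/L^u_{t_i}$ differs from $1+p_i(X_i)\cdot\eta_{i+1}$ by at most $C\sqrt h(\sqrt h+\varpi(h))$ in $L^4$. By Lemma 4.2 and (A2), the two rewards differ by at most $C(\sqrt h+\varpi(h))$. Take suprema and use Lemma 4.1. ∎

## 5. Proof of the convergence rates

Sections 5.1 and 5.2 compare $V_h[\hat\eta]$ with $\bar V[\hat\eta]$. Sections 5.3 and 5.4 compare $\bar V[\eta]$ with $\bar V[\gamma]$.

### 5.1. A diffusion that reproduces the mollified filter

In Sections 5.1 and 5.2 we assume $\|p\|_\infty|\eta_i|\le1/2$ and fix a relaxed control. We allow the scheme to start from an independent variable $X_0$ with $|X_0-x_0|\le Ch$.

Let $\mathbb P=L_n\mathbb Q$. Let $\mu_i$ and $\mu_i^+$ be the conditional laws of $X_i$ under $\mathbb P$ given $\mathcal G_i$ and $\mathcal G_{i+1}$, respectively. Bayes' formula gives
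$$\mu_i^+=\frac{1+p_i\cdot\eta_{i+1}}{1+\mu_i(p_i)\cdot\eta_{i+1}}\,\mu_i. \tag{5.1}$$
The measure $\mu_{i+1}$ is the law of $x+H_i(x,\omega)$ when $x\sim\mu_i^+$ and $\omega$ is independent of $x$.

Take a nonzero Schwartz function $\varphi_0\ge0$ with compactly supported Fourier transform. Let $\varphi$ be the probability density proportional to $\varphi_0*\langle\cdot\rangle^{-d-3}$. Then $\varphi\asymp\langle\cdot\rangle^{-d-3}$ and $|D^j\varphi|\le C_j\langle\cdot\rangle^{-d-3-j}$. For $\varepsilon\in[\sqrt h,1]$, the kernel $\phi=\varepsilon^{-d}\varphi(\cdot/\varepsilon)$ therefore satisfies
$$|D^j\phi(y)|\le\frac{C_j\,\phi(y)}{(\varepsilon+|y|)^j},\qquad\phi(y+v)\le C\langle v/\varepsilon\rangle^{d+3}\phi(y),\qquad\int|y|^2\phi\le C\varepsilon^2. \tag{5.2}$$

To study one step, we condition on $\mathcal G_{i+1}$ and drop the index $i$. Write
$$\mu=\mu_i^+,\qquad\rho=\mu*\phi,\qquad\rho'=\mu_{i+1}*\phi.$$
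Let $\mathsf E$ denote integration over $\omega$ and over an independent variable $R$ with density $2(1-r)$ on $[0,1]$. Then $\mathsf EH=hb$ and $\mathsf EHH^{\mathsf T}=h\Gamma$, where $\Gamma=(\sigma\sigma^{\mathsf T}+hbb^{\mathsf T})_i$. By (4.2), $\Gamma^{1/2}$ is Lipschitz and $|\Gamma^{1/2}-\bar\sigma|\le C\sqrt h$. Define
$$\mathbf A(z)=\int\mathsf E\big[H(x)H(x)^{\mathsf T}\phi(z-x-RH(x))\big]\mu(dx),\qquad\mathbf A_0=h(\Gamma\mu)*\phi,\qquad\mathbf B=h(b\mu)*\phi.$$
Taylor's formula with integral remainder gives the exact identity
$$\rho'-\rho=-\operatorname{div}\mathbf B+\tfrac12\operatorname{div}\operatorname{div}\mathbf A. \tag{5.3}$$
By (4.2),
$$\int|\mathbf A_0^{1/2}-(h\rho\Gamma)^{1/2}|^2dz\le Ch\iint|z-x|^2\phi(z-x)\,\mu(dx)\,dz\le Ch\varepsilon^2. \tag{5.4}$$
The remaining error of the step is measured by
$$\mathcal D_i=\int|\mathbf A^{1/2}-\mathbf A_0^{1/2}|^2dz+h\int(\sqrt{\rho'}-\sqrt\rho)^2dz.$$

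**Proposition 5.1.** *Let $\kappa^2=\varepsilon^2+\sum_{i<n}\mathbb E^{\mathbb P}\mathcal D_i$. Then $|J_h(\nu)-\bar J(\nu)|\le C\kappa$.*

*Proof. Step 1: one step of the diffusion.* We have $|H|\le C\sqrt h$ with probability at least $1/2$, so (5.2) gives $\rho'\ge c\rho$. For $s\in[0,1]$, put $\rho^s=(1-s)\rho+s\rho'$, so that $\rho^s\ge c\rho$. Consider
$$dZ_s=\beta_s(Z_s)\,ds+\Sigma_s(Z_s)\,dW_s,\qquad\beta_s=\mathbf B/\rho^s,\qquad\Sigma_s=(\mathbf A/\rho^s)^{1/2}. \tag{5.5}$$
The coefficients are locally Lipschitz, by (4.2) and the Lipschitz continuity of $\sqrt\phi$. By (5.3), $(\rho^s)$ solves the associated Fokker–Planck equation.

We use the superposition principle [22, Theorem 2.5]. It states that a narrowly continuous probability solution of a Fokker–Planck equation is the family of marginals of a solution of the martingale problem, provided the drift and the diffusion matrix are integrable against it. This applies because $\int(|\mathbf A|+|\mathbf B|)<\infty$. By pathwise uniqueness, the strong solution of (5.5) with initial density $\rho$ does not explode and has marginals $\rho^s$. It depends measurably on the environment.

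Moreover,
$$\int\big(|\Sigma_s-\sqrt h\,\bar\sigma|^2+h^{-1}|\beta_s-hb|^2\big)\rho^s\,dz\le C(h\varepsilon^2+\mathcal D_i). \tag{5.6}$$
The first integrand equals $|\mathbf A^{1/2}-\sqrt{h\rho^s}\,\bar\sigma|^2$. It is controlled by (5.4) and by $|\sqrt{\rho^s}-\sqrt\rho|\le|\sqrt{\rho'}-\sqrt\rho|$. For the second, use
$$|\mathbf B-hb\rho^s|\le Ch\int|z-x|\phi(z-x)\,\mu(dx)+Ch|\rho-\rho^s|,$$
the Cauchy–Schwarz inequality, and $\rho^s\ge c\rho$.

*Step 2: concatenation.* Under $\mathbb Q$, take $Z_0$ with density $\mu_0*\phi$ and Brownian motions $W^0,\dots,W^{n-1}$, all independent of each other and of $\mathcal G_n$. Let $Z_{i+1}$ be the value at time $1$ of the solution of (5.5) for step $i$, started from $Z_i$ and driven by $W^i$. Set
$$\tilde p_i=\frac{(p_i\mu_i)*\phi}{\mu_i*\phi},\qquad\tilde{\mathbb P}=\prod_{i<n}\big(1+\tilde p_i(Z_i)\cdot\eta_{i+1}\big)\,\mathbb Q.$$
All factors are at least $1/2$, and
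$$(1+\tilde p_i\cdot\eta_{i+1})(\mu_i*\phi)=\big((1+p_i\cdot\eta_{i+1})\mu_i\big)*\phi.$$
Induction with (5.1) and Step 1 shows that the construction is well defined and that $\tilde{\mathbb P}=\mathbb P$ on $\mathcal G_n$. It also shows that, under $\tilde{\mathbb P}$, the variable $Z_i$ has density $\mu_i*\phi$ given $\mathcal G_i$, and density $\mu_i^+*\phi$ given $\mathcal G_{i+1}$. By Jensen's inequality,
$$\mathbb E^{\tilde{\mathbb P}}|\tilde p_i(Z_i)-p_i(Z_i)|^2\le C\varepsilon^2.$$

*Step 3: coupling.* Let $\bar X$ be the Gaussian chain driven by $\omega_{i+1}=W^i_1$, and put $e_i=\mathbb E^{\tilde{\mathbb P}}|Z_i-\bar X_i|^2$. Under $\tilde{\mathbb P}$, the process $W^i$ is still a Brownian motion independent of $\mathcal G_{i+1}$ and of the earlier noises. By (5.6), the mean square displacement of $Z$ within step $i$ is at most $C(h+\mathbb E^{\mathbb P}\mathcal D_i)$. Itô's isometry, (5.6) and the Lipschitz continuity of $b_i$ and $\bar\sigma_i$ now give
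$$e_{i+1}\le(1+Ch)e_i+C(h\varepsilon^2+\mathbb E^{\mathbb P}\mathcal D_i).$$
Since $e_0\le C\varepsilon^2$, we obtain $e_i\le C\kappa^2$.

*Step 4: rewards.* On an extension of the space, take $\check X_i$ such that $(\check X_i,Z_i-\check X_i)$ has law $\mu_i\otimes\phi$ given $\mathcal G_i$ under $\tilde{\mathbb P}$. Then $\mathbb E^{\tilde{\mathbb P}}|\check X_i-\bar X_i|^2\le C\kappa^2$. Also $\mathbb E^{\tilde{\mathbb P}}K_i(\check X_i)=\mathbb E^{\mathbb P}K_i(X_i)$, and likewise for $G$. Write $\bar L$ and $\bar\Phi$ for the likelihood and the payoff of $\bar X$. By (A2) and (4.1),
$$|J_h(\nu)-\mathbb E^{\tilde{\mathbb P}}\bar\Phi|\le C\kappa.$$
For $\bar{\mathbb P}=\bar L_n\mathbb Q$, the chain rule for relative entropy gives
$$\mathrm{KL}(\tilde{\mathbb P}\|\bar{\mathbb P})\le2h\sum_i\mathbb E^{\tilde{\mathbb P}}|\tilde p_i(Z_i)-p_i(\bar X_i)|^2\le C\kappa^2.$$
So the Hellinger distance between these measures is at most $C\kappa$. Since $\bar\Phi$ is bounded in $L^2$ under both, the Cauchy–Schwarz inequality yields $|\mathbb E^{\tilde{\mathbb P}}\bar\Phi-\bar J(\nu)|\le C\kappa$. ∎

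**Lemma 5.1.** *If $2<q\le4$, then $\mathcal D_i\le Ch^{q/2}\varepsilon^{2-q}$.*

*Proof.* By (5.2),
$$\int\big(\sqrt{\phi(z-v)}-\sqrt{\phi(z)}\big)^2dz\le C\min(1,|v|^2/\varepsilon^2)\le C(|v|/\varepsilon)^{q-2}.$$
Applying (4.2) to both terms of $\mathcal D_i$ gives
$$\mathcal D_i\le C\int\mathsf E\big[(|H|^2+h)(|H|/\varepsilon)^{q-2}\big]d\mu\le Ch^{q/2}\varepsilon^{2-q}.\qquad∎$$

### 5.2. Entropy of the filter

In this subsection Assumption 2.1 holds with $q=4$. Write $\operatorname{Ent}f=\int f\log f$.

**Lemma 5.2.** *Let $(f_i,f_i^+)$ be either $(\mu_i*\phi,\mu_i^+*\phi)$ or the densities of $(\mu_i,\mu_i^+)$. In the second case, assume that these densities exist and have deterministic bounds. If $f_0\le Ch^{-d}$, then*
$$\sum_{i<n}\mathbb E^{\mathbb P}[\operatorname{Ent}f_i^+-\operatorname{Ent}f_{i+1}]\le C\ell.$$

*Proof.* We have $\mathbb E^{\mathbb P}[f_i^+|\mathcal G_i]=f_i$, and $|f_i^+/f_i-1|\le C|\eta_{i+1}|$ by (5.1). Therefore
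$$\mathbb E^{\mathbb P}[\operatorname{Ent}f_i^+-\operatorname{Ent}f_i]=\mathbb E^{\mathbb P}\,\mathrm{KL}(f_i^+\|f_i)\le Ch.$$
Also $\operatorname{Ent}f_0\le C\ell$. Comparison with the standard Gaussian gives $\operatorname{Ent}f_n\ge-C-\frac12\int|z|^2f_n$. Sum over $i$ and use (4.1). ∎

The Gaussian chain, and the scheme under (E), are Euler chains with Lipschitz coefficients and a sub-Gaussian noise $\xi$. We *regularize* such a chain by two changes.

* The initial state is uniform on $x_0+[0,h]^d$.
* The noise $\xi$ is replaced by $\hat\xi$, obtained from $\xi1_{\{|\xi|\le C\sqrt\ell\}}$ by centering and normalizing the covariance.

For $C$ large, $\|\xi-\hat\xi\|_4\le h$, and $\hat\xi$ is sub-Gaussian uniformly in $h$. By the inequalities of Burkholder and Gronwall, the chain changes by $O(h)$ in $L^4$. By Lemma 4.2 and (A2), every reward changes by $O(h)$; this does not use the bound on $|\eta_i|$. A regularized chain satisfies
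$$|H(x,\omega)|\le\lambda,\qquad|H(x,\omega)-H(x',\omega)|\le\lambda|x-x'|,\qquad\lambda:=C\sqrt{h\ell}. \tag{5.7}$$

**Lemma 5.3.** *For a regularized chain, let $\mu^\omega$ be the image of $\mu_i^+$ under $x\mapsto x+H_i(x,\omega)$. Put $\mathcal K_i=\mathsf E\,\mathrm{KL}(\mu^\omega\|\mu_{i+1})$. Then $\sum_i\mathbb E^{\mathbb P}\mathcal K_i\le C\ell$.*

*Proof.* Since $\lambda\le1/2$, these maps are bi-Lipschitz bijections, so all the filters have bounded densities. As $\hat\xi$ is centered, we have almost everywhere
$$\mathsf E\log\det(I+DH)\ge\mathsf E\operatorname{tr}DH-C\lambda^2\ge-C\lambda^2.$$
The identity $\mu_{i+1}=\mathsf E\mu^\omega$ and the change of variables formula give
$$\operatorname{Ent}\mu_{i+1}+\mathcal K_i=\mathsf E\operatorname{Ent}\mu^\omega\le\operatorname{Ent}\mu_i^++C\lambda^2.$$
Conclude with Lemma 5.2 and $n\lambda^2\le C\ell$. ∎

**Lemma 5.4.** *Consider either the regularized scheme under (E), with $\lambda$ as in (5.7), or the scheme under (M), with $\lambda=C\sqrt h$. For a sufficiently small constant $\theta>0$ and $\varepsilon=\lambda/\theta$,*
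$$\sum_i\mathbb E^{\mathbb P}\mathcal D_i\le C\lambda^2\ell.$$

*Proof.* We take the constant in $\lambda$ large enough that $\lambda\ge\sqrt h$ and $|H|\le\lambda$. Until $\theta\le1$ is chosen, constants do not depend on it. In this proof, $H$ without an argument means $H(z,\omega)$. Set
$$\|F\|_\rho^2=\int\frac{\mathsf E|F|^2}{\rho}\,dz,\qquad\mathcal N_i^2=\|H\cdot\nabla\rho\|_\rho^2+\lambda^2=h\int\frac{|\Gamma^{1/2}\nabla\rho|^2}{\rho}\,dz+\lambda^2.$$
Since $|\nabla\rho|\le C\rho/\varepsilon$, the number $\mathcal N_i$ is finite, and $|\mathsf EH\cdot\nabla\rho|\le C\lambda\rho$. It suffices to prove
$$\sum_i\mathbb E^{\mathbb P}\mathcal N_i^2\le C\ell\qquad\text{and}\qquad\mathcal D_i\le C\lambda^2\mathcal N_i^2. \tag{5.8}$$

*Step 1: a weighted Bernstein inequality.* Let
$$\Theta(z,\omega)=\sup_{0\le r\le1}\big|H\cdot\big(\nabla\rho(z-rH)-\nabla\rho(z)\big)\big|.$$
We claim that
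$$\|\Theta\|_\rho\le C\theta\mathcal N_i. \tag{5.9}$$
The Fourier transform of $\varphi$ has compact support. Hence $\nabla\rho=\psi_\varepsilon*\nabla\rho$, where $\psi_\varepsilon=\varepsilon^{-d}\psi(\cdot/\varepsilon)$ for a fixed Schwartz function $\psi$. For $|v|\le\lambda$,
$$|\psi_\varepsilon(y-v)-\psi_\varepsilon(y)|\le C\theta\,\Psi(y),\qquad\Psi(y)=\varepsilon^{-d}\langle y/\varepsilon\rangle^{-2d-6}.$$
By the Cauchy–Schwarz inequality,
$$\mathsf E\Theta^2\le C\theta^2h\int\Psi(y)\,|\Gamma^{1/2}(z)\nabla\rho(z-y)|^2dy.$$
Replacing $\Gamma^{1/2}(z)$ by $\Gamma^{1/2}(z-y)$ changes the vector in this integral by at most $C|y|\rho(z-y)/\varepsilon$. By (5.2), $1/\rho(z)\le C\langle y/\varepsilon\rangle^{d+3}/\rho(z-y)$. Divide by $\rho(z)$ and integrate in $z$, then in $y$. Since $\int\Psi(y)\langle y/\varepsilon\rangle^{d+5}dy\le C$, we obtain (5.9).

*Step 2: case (E).* Put $\rho_r(z,\omega)=\int\phi(z-x-rH(x,\omega))\,\mu(dx)$. By (5.2) and (5.7), replacing $H(x,\omega)$ by $H(z,\omega)$ changes the integrand by at most $C\lambda\phi(z-x)$. Thus
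$$\rho_r-\rho=-rH\cdot\nabla\rho+O(\Theta+\lambda\rho). \tag{5.10}$$
We have $\rho_1=\mu^\omega*\phi$ and $\mathsf E\rho_1=\rho'$, and both are at most $C\rho$. Convolution decreases relative entropy, so
$$\|\rho_1-\rho'\|_\rho^2\le C\,\mathsf E\int(\sqrt{\rho_1}-\sqrt{\rho'})^2\le C\mathcal K_i.$$
Take $r=1$ in (5.10) and subtract its $\mathsf E$-mean. With (5.9), this gives
$$\mathcal N_i\le C(\sqrt{\mathcal K_i}+\lambda+\theta\mathcal N_i).$$
Fix $\theta$ small. Then $\mathcal N_i^2\le C(\mathcal K_i+\lambda^2)$, and Lemma 5.3 gives the first part of (5.8).

Let $\mathbf A_1=\mathsf E[HH^{\mathsf T}\rho_R]$. By (4.2), (5.7) and (5.10),
$$\int|\mathbf A^{1/2}-\mathbf A_1^{1/2}|^2\le C\lambda^2\varepsilon^2,\qquad\int|\mathbf A_1^{1/2}-(h\rho\Gamma)^{1/2}|^2\le2\lambda^2\|\rho_R-\rho\|_\rho^2\le C\lambda^2\mathcal N_i^2.$$
Also $\int(\sqrt{\rho'}-\sqrt\rho)^2\le\|\rho_1-\rho\|^2_\rho\le C\mathcal N_i^2$. Together with (5.4) and $\varepsilon\le C\mathcal N_i$, this gives the second part of (5.8).

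*Step 3: case (M).* Let $y=z-x$. On $\{|v|\le\lambda\}$, consider the three functions of $v$
$$\phi(y-v),\qquad vv^{\mathsf T}\nabla\phi(y-rv),\qquad vv^{\mathsf T}\big(\phi(y-rv)-\phi(y)\big).$$
By (5.2), their Lipschitz constants are at most $C\lambda^j\phi(y)/(\varepsilon+|y|)$, with $j=0,1,2$ respectively. By (M), replacing the law of $H(x)$ by that of $H(z)$ changes their expectations by at most $C\lambda^{j+1}\phi(y)$. Integration against $\mu$ yields
$$\begin{aligned}\rho'-\rho&=O(\mathsf E\Theta+\lambda\rho),\\ \operatorname{div}\mathbf A&=h\Gamma\nabla\rho+O(\lambda\,\mathsf E\Theta+\lambda^2\rho),\\ \mathbf A-\mathbf A_0&=\lambda^2\,O(\mathsf E|H\cdot\nabla\rho|+\mathsf E\Theta+\lambda\rho).\end{aligned}\tag{5.11}$$
Ellipticity gives $\lambda\|\nabla\rho\|_\rho\le C\mathcal N_i$, and clearly $|\mathbf B|\le Ch\rho$. By (5.3), integration by parts, (5.9) and (5.11),
$$\begin{aligned}\operatorname{Ent}\rho'-\operatorname{Ent}\rho&\le\int\Big(\mathbf B-\frac12\operatorname{div}\mathbf A\Big)\cdot\frac{\nabla\rho}{\rho}+\|\rho'-\rho\|_\rho^2\\&\le-\tfrac12\mathcal N_i^2+C\mathcal N_i(\lambda+\theta\mathcal N_i).\end{aligned}$$
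Fix $\theta$ small. Then $\mathcal N_i^2\le4(\operatorname{Ent}\rho-\operatorname{Ent}\rho')+C\lambda^2$, and Lemma 5.2 gives the first part of (5.8).

Finally, $\mathbf A_0\ge ch\rho I$, so $|\mathbf A^{1/2}-\mathbf A_0^{1/2}|^2\le C|\mathbf A-\mathbf A_0|^2/(h\rho)$. The second part of (5.8) follows from (5.11). ∎

### 5.3. Changing the observation noise: the general case

We need a Wasserstein central limit bound for summands that are not identically distributed. The argument is the exchangeable pair method of Bonis [7], and is included for completeness.

**Lemma 5.5.** *Let $\xi_1,\dots,\xi_m$ be independent centered vectors with identity covariance and $\mathbb E|\xi_i|^q\le C$, where $2<q\le4$. Then $S=\sum\xi_i$ satisfies $\mathcal W_2(S,N(0,mI))\le Cm^{1-q/4}$.*

*Proof.* Let $N$ be an independent standard Gaussian vector and $F_t=S+\sqrt tN$. The laws of $\sqrt{m/(m+t)}\,F_t$ tend to $N(0,mI)$. As in [20], we bound the length of this curve by the integral of the $L^2$ norm of its velocity field. The score of $F_t$ is $-\mathbb E[N|F_t]/\sqrt t$, and the point $t=1$ is at distance $O(1)$ from the law of $S$. Hence
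$$\mathcal W_2(S,N(0,mI))\le C+\int_1^\infty\frac{\sqrt m}{2(m+t)^{3/2}}\big\|\mathbb E[S-mN/\sqrt t\,|\,F_t]\big\|_2\,dt. \tag{5.12}$$
Fix $t\ge1$. Let $\xi'_i$ be independent copies of the $\xi_i$, and put
$$\Delta_i=(\xi_i'-\xi_i)1_{\{|\xi_i'-\xi_i|\le\sqrt t\}},\qquad E_i=\exp\big(\Delta_i\cdot N/\sqrt t-|\Delta_i|^2/2t\big).$$
For bounded $g$, a Gaussian shift and exchangeability give
$$\mathbb E[\Delta_iE_ig(F_t)]=\mathbb E[\Delta_ig(F_t+\Delta_i)]=-\mathbb E[\Delta_ig(F_t)].$$
So the conditional expectation in (5.12) equals $\mathbb E[\sum_iT_i|F_t]$, where
$$T_i=(\xi_i-\xi_i'+\Delta_i)+\tfrac12\Delta_i(E_i-1)-N/\sqrt t.$$
We have $\mathbb E|\xi_i-\xi_i'+\Delta_i|^2+t^{-1}\mathbb E|\Delta_i|^4\le Ct^{1-q/2}$, and therefore $\mathbb E|T_i|^2\le Ct^{1-q/2}$. The variable $\xi_i'-\xi_i$ is symmetric, and $\|e^{-|y|^2/2}\sinh(y\cdot N)-y\cdot N\|_2\le C|y|^3$ for $|y|\le1$. It follows that
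$$\|\mathbb E[T_i|N]\|_2\le Ct^{-1/2}\big|\tfrac12\mathbb E\Delta_i\Delta_i^{\mathsf T}-I\big|+Ct^{-3/2}\mathbb E|\Delta_i|^4\le Ct^{(1-q)/2}.$$
The $T_i$ are independent given $N$, so
$$\Big\|\sum_iT_i\Big\|_2\le C\big(\sqrt m\,t^{1/2-q/4}+m\,t^{(1-q)/2}\big).$$
By scaling, the first term contributes at most $Cm^{1-q/4}$ to (5.12). So does the second: use $t^{(1-q)/2}\le t^{-q/4}$ if $q<4$, and the integrability of $t^{-3/2}$ if $q=4$. ∎

**Proposition 5.2.** *Let $\eta$ and $\eta'$ satisfy Assumption 2.1 with $q\in(2,4]$, and put $\kappa=h^{1/2-1/q}+\varpi(h^{1-2/q})$. Then $\bar V[\eta]\le\bar V[\eta']+C\kappa$.*

*Proof.* Let $m=\lfloor h^{-2/q}\rfloor$ and $\delta=mh$. Divide the indices into blocks $(jm,(j+1)m\wedge n]$, with block sums $S_j$ and $S_j'$. By Lemma 5.5, we can couple $\eta$ and $\eta'$, independently across blocks, so that
$$\sum_j\mathbb E|S_j-S_j'|^2\le C\,\frac nm\,h\,m^{2-q/2}\le C\kappa^2.$$
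Let $\nu$ be adapted to $\eta$, with Gaussian chain $X$. Let $\mathcal G'_i$ be generated by $\eta'_1,\dots,\eta_i'$ and by the blocks of $\eta$ completed by time $i$. This is an environment for $\eta'$, and $\nu'_i=\nu_{i-m}$ is adapted to it.

Drive the corresponding chain $X'$ by $\omega'_i=\omega_{i-m}$, using a fixed action and independent noise in the first $m$ steps. Then $X'_{i+m}$ and $X_i$ follow the same recursion, up to a time shift $\delta$ in the coefficients. Thus $\|X_i'-X_l\|_r\le C_r\kappa$ for $|i-l|\le m$ and every $r$. In particular, $\|\Phi-\Phi'\|_2\le C\kappa$.

Write $\pi_i=p_i(X_i)$ and $\pi'_i=p_i(X_i')$. The increments of $L$ and $L'$ over block $j$ are $L_{jm}\pi_{jm}\cdot S_j+R_j$ and $L'_{jm}\pi_{jm}\cdot S'_j+R'_j$, where
$$R_j=\sum_i(L_i\pi_i-L_{jm}\pi_{jm})\cdot\eta_{i+1},\qquad R'_j=\sum_i(L'_i\pi'_i-L'_{jm}\pi_{jm})\cdot\eta'_{i+1},$$
and $i+1$ runs over the block. Given the earlier blocks and all the signal noise, each of these is a sum of martingale differences. Since $L$ and $L'$ are bounded in $L^q$ with $q>2$, Hölder's inequality gives $\mathbb E[R_j^2+R_j'^2]\le C\delta\kappa^2$.

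Hence $D_j=(L-L')_{jm\wedge n}$ is a martingale in the block filtration, and
$$\mathbb ED_{j+1}^2\le(1+C\delta)\mathbb ED_j^2+C\,\mathbb E|S_j-S_j'|^2+C\delta\kappa^2.$$
It follows that $\|L_n-L_n'\|_2\le C\kappa$ and $|\bar J(\nu)-\bar J(\nu')|\le C\kappa$. Conclude with Lemma 4.1. ∎

### 5.4. Changing the observation noise: finitely supported laws

In this subsection $p$ is Lipschitz in $t$ and $D_xp$ is Lipschitz in $x$. We first change the noise in a single direction.

**Lemma 5.6.** *Let $\xi=F(\chi)+\zeta e$ and $\xi'=F(\chi)+\zeta'e$ have identity covariance, where $e$ is a unit vector, $\chi$ is a random vector, and $F(\chi)$ is centered and sub-Gaussian. Suppose that $\mathbb E\zeta^2=\mathbb E\zeta'^2=v>0$. Suppose also that each of $\zeta,\zeta'$ is either $N(0,v)$ and independent of $\chi$, or bounded and, given $\chi$, centered with at most two values. Let $\eta,\eta'$ be i.i.d. sequences with the laws of $\sqrt h\,\xi$ and $\sqrt h\,\xi'$. Then*
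$$\bar V[\eta]\le\bar V[\eta']+C\sqrt h\,\ell.$$

*Proof.* We work with regularized Gaussian chains, which changes the rewards by $O(h)$. Let $m=\lceil C'\sqrt{n\ell}\,\rceil$, with $C'$ a large constant, and put $\delta=mh\le C\sqrt{h\ell}$.

*Step 1: Skorokhod embedding.* Take i.i.d. copies $\chi_i$ of $\chi$ and an independent real Brownian motion $W$. Set $\tau_0=0$. Define $\tau_{i+1}$ so that $W_{\tau_{i+1}}-W_{\tau_i}$ has the conditional law of $\sqrt h\,\zeta$ given $\chi=\chi_{i+1}$. Thus $\tau_{i+1}$ is either $\tau_i+vh$ or an exit time from an interval. Define $\tau'_i$ in the same way for $\zeta'$, with the same $W$ and $\chi_i$, starting from $\tau_0'=v\delta$. Put
$$\eta_{i+1}=\sqrt hF(\chi_{i+1})+(W_{\tau_{i+1}}-W_{\tau_i})e,\qquad\mathcal G_i=\sigma(\chi_1,\dots,\chi_i,\tau_i,W_{\cdot\wedge\tau_i}),$$
and define $\eta'$ and $\mathcal G'$ likewise. These are environments for $\eta$ and $\eta'$.

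The variables $(\tau_{i+1}-\tau_i)/h$ are i.i.d. with mean $v$. They have an exponential moment, uniformly given $\chi_{i+1}$. The same holds for $\tau'$. By Bernstein's concentration inequality, with probability at least $1-h^2$, all $\tau_i$ and $\tau_i'$ with $i\le n+2m$ are within $v\delta/2$ of their means. Hence the event
$$\mathcal E=\{\tau_i\le\tau'_i\le\tau_{i+2m}\text{ for all }i\le n\}$$
has probability at least $1-h^2$.

Let $\nu$ be adapted to $\eta$. Set $\nu'_i=\nu_i$ on $\{\tau_i\le\tau_i'\}$, and let $\nu_i'$ be a fixed measure otherwise. Then $\nu'$ is $\mathcal G'$-adapted. Drive the chains $X$ and $X'$ by the same noise and initial state, so that they agree on $\mathcal E$. Write $\pi_i=p_i(X_i)$, $\pi_i'=p_i(X'_i)$ and $\pi_{-1}=p(0,x_0)$.

*Step 2: regrouping the likelihood.* Write $\mathcal X(f;s,t)=\exp\big(\int_s^tf\,dW-\frac12\int_s^tf^2\big)$, and set
$$\Lambda'=\mathcal X(e\cdot\pi_{-1};0,\tau_0')\prod_{j<n}\big(1+\sqrt h\,\pi_j'\cdot F(\chi_{j+1})\big)\,\mathcal X(e\cdot\pi_j';\tau_j',\tau'_{j+1}).$$
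The first factor is a $\mathcal G_0'$-measurable probability density, and changing the measure by it gives another environment for $\eta'$. The $j$-th factor of the product has conditional mean one. It differs from $1+\pi_j'\cdot\eta'_{j+1}$ by $O(h)$ in every conditional $L^r$ norm. By Lemma 4.2,
$$\mathbb E[\Lambda'\Phi']\le\bar V[\eta']+C\sqrt h.$$

Put $\tau'_{-1}=0$. For $s\in[\tau_i,\tau_{i+1})$, let $j_i(s)$ be the largest $j\in\{-1,\dots,i\}$ such that $j\le i-2m$ or $\tau_j'\le s$. It is determined by $\chi_1,\dots,\chi_i$ and by $W$ up to time $s$. Define $\Lambda_0=1$ and
$$\Lambda_{i+1}=\Lambda_i\big(1+\sqrt h\,\pi_i\cdot F(\chi_{i+1})\big)\,\mathcal X(e\cdot\pi_{j_i(\cdot)};\tau_i,\tau_{i+1}).$$
On $\mathcal E$, the index $j_i(s)$ is the $j$ with $\tau_j'\le s<\tau'_{j+1}$. Therefore $\Lambda'\Phi'=\Lambda_n\Lambda^*\Phi$ on $\mathcal E$, where $\Lambda^*$ is the stochastic exponential over $[\tau_n,\tau_n\vee\tau_n']$ of the integrand equal to $e\cdot\pi_j$ on $[\tau_j',\tau'_{j+1})$.

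Both $\Lambda'\Phi'$ and $\Lambda_n\Lambda^*\Phi$ are bounded in $L^2$. Also, $\Lambda^*$ has mean one given $\mathcal G_n$ and the signal noise. Hence
$$\mathbb E[\Lambda_n\Phi]\le\bar V[\eta']+C\sqrt h. \tag{5.13}$$
It remains to remove the delay $i-j_i(s)$.

*Step 3: expansion in the delay.* Let $L$ be the likelihood of $X$ built from $\hat\eta$, and put $\mathbb P=L_n\mathbb Q$. Here $\|\eta_i-\hat\eta_i\|_r\le C_rh$, so $\bar J(\nu)=\mathbb E^{\mathbb P}\Phi+O(\sqrt h)$. Let $\mathcal F_i=\mathcal G_i\vee\sigma(X_0,\omega_1,\dots,\omega_i)$. Then
$$\Lambda_{i+1}=\Lambda_i(1+\pi_i\cdot\hat\eta_{i+1}+\Xi_i+\Upsilon_i),$$
where $\Upsilon_i$ is centered given $\mathcal F_i$, with conditional $L^r$ norms $O(h)$, and
$$\Xi_i=\int_{\tau_i}^{\tau_{i+1}}e\cdot(\pi_{j_i(s)}-\pi_i)\,dW_s=\sum_je\cdot(\pi_j-\pi_{j+1})\,I_{ij},\qquad I_{ij}=\int_{\tau_i}^{\tau_{i+1}}1_{\{j_i(s)\le j\}}dW_s.$$
Here and below, $j$ ranges over $\max(-1,i-2m)\le j<i$. The variable $I_{ij}$ is $\mathcal G_{i+1}$-measurable, and $\mathbb E[I_{ij}^2|\mathcal F_i]\le vh$.

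Since $\|\max_j|\pi_j-\pi_i|\|_r\le C_r\sqrt\delta$, we have $\|\Xi_i\|_r\le C_r\sqrt{h\delta}$. Lemma 4.2 then gives $\|\Lambda_i-L_i\|_r\le C_r\sqrt\delta$. The moments of $1/L_i$ are bounded too, because $\mathbb E[(1+\pi_i\cdot\hat\eta_{i+1})^{-r}|\mathcal F_i]\le1+C_rh$.

Let $M_i=\mathbb E^{\mathbb P}[\Phi|\mathcal F_i]$, $d_i=M_{i+1}-M_i$ and $v_i=\mathbb E[L_id_i^2]$. Since $L_i\le2L_{i+1}$, we have $\sum v_i\le2\mathbb E^{\mathbb P}\Phi^2\le C$. Moreover, $\mathbb E[(1+\pi_i\cdot\hat\eta_{i+1})d_i|\mathcal F_i]=0$. Telescoping $\mathbb E[\Lambda_iM_i]$ gives
$$\mathbb E[\Lambda_n\Phi]-\mathbb E^{\mathbb P}\Phi=\sum_i\mathbb E[L_i\Xi_id_i]+\sum_i\mathbb E\big[(\Lambda_i\Upsilon_i+(\Lambda_i-L_i)\Xi_i)d_i\big]. \tag{5.14}$$
By the Cauchy–Schwarz inequality with weight $L_i$, the second sum is $O(\sqrt h+\delta)$. The first sum equals
$$\sum_{i,j}\mathbb E^{\mathbb P}[e\cdot(\pi_j-\pi_{j+1})\,\beta_{ij}],\qquad\text{where }\ \beta_{ij}=\mathbb E[I_{ij}d_i|\mathcal F_i]\ \text{ and }\ \mathbb E^{\mathbb P}\beta_{ij}^2\le Chv_i.$$

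*Step 4: the backward drift.* By the Markov property of the signal, $M_i-h\sum_{l<i}K_l(X_l)$ is $\mathcal G_i\vee\sigma(X_i)$-measurable. Hence so is $\beta_{ij}$, and $\mathbb E^{\mathbb P}[\beta_{ij}|\mathcal F_{j+1}]$ is $\mathcal G_{j+1}\vee\sigma(X_{j+1})$-measurable. We may therefore replace $\pi_j-\pi_{j+1}$ in the last sum by
$$g_j=\mathbb E^{\mathbb P}[\pi_j-\pi_{j+1}\,|\,\mathcal G_{j+1},X_{j+1}].$$
We have $g_{-1}=O(h)$. For $j\ge0$, the regularity of $p$ gives
$$\pi_{j+1}-\pi_j=\sqrt h\,(Dp_j\,\bar\sigma_j)(X_{j+1})\,\omega_{j+1}+O\big(h(1+|\omega_{j+1}|^2)\big).$$

Given $\mathcal G_{j+1}$, the quantity $\mathcal K_j$ of Lemma 5.3 is the mutual information of $\omega_{j+1}$ and $X_{j+1}$ under $\mathbb P$. The law $\mathfrak n$ of $\omega_{j+1}$ is centered and uniformly sub-Gaussian. For any law $\mathfrak m$ and any vector $y$, the variational formula for relative entropy thus gives
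$$y\cdot\int\omega\,d\mathfrak m\le\mathrm{KL}(\mathfrak m\|\mathfrak n)+C|y|^2,\qquad\text{so}\qquad\Big|\int\omega\,d\mathfrak m\Big|^2\le C\,\mathrm{KL}(\mathfrak m\|\mathfrak n).$$
Apply this to the conditional law of $\omega_{j+1}$ given $(\mathcal G_{j+1},X_{j+1})$. With Lemma 5.3, we obtain
$$\sum_{j=-1}^{n-1}\mathbb E^{\mathbb P}|g_j|^2\le Ch+Ch\sum_{j=0}^{n-1}\mathbb E^{\mathbb P}\mathcal K_j\le Ch\ell.$$
The difference $i-j$ takes at most $2m$ values. For each of them apply the Cauchy–Schwarz inequality. The first sum in (5.14) is then bounded in absolute value by
$$Cm\,\sqrt{h\ell}\,\Big(h\sum_iv_i\Big)^{1/2}\le C\delta\sqrt\ell\le C\sqrt h\,\ell.$$
Together with (5.13), this gives $\bar J(\nu)\le\bar V[\eta']+C\sqrt h\,\ell$. Conclude with Lemma 4.1. ∎

**Proposition 5.3.** *Under Assumption 2.2(ii), $|\bar V[\eta]-\bar V[\gamma]|\le C\sqrt h\,\ell$.*

*Proof.* Only the finitely supported case needs proof. Let $\xi=\eta_1/\sqrt h$ have atoms $y_1,\dots,y_J$, and set
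$$\xi^{(l)}=\mathbb E\big[\xi\,\big|\,1_{\{\xi=y_1\}},\dots,1_{\{\xi=y_l\}}\big],\qquad0\le l\le J.$$
The increment $\xi^{(l)}-\xi^{(l-1)}$ vanishes on $\{\xi\in\{y_1,\dots,y_{l-1}\}\}$. On the complement it is centered and takes at most two values. It therefore equals $\zeta_le_l$ for a scalar variable $\zeta_l$ and a fixed unit vector $e_l$.

With independent standard normal variables $N_j$, consider
$$\xi^{(l)}+\sum_{j>l}\|\zeta_j\|_2N_je_j,\qquad0\le l\le J.$$
These vectors have identity covariance. The first is Gaussian and the last is $\xi$. The vectors with indices $l-1$ and $l$ either coincide or satisfy the hypotheses of Lemma 5.6 in both orders, with $\chi$ consisting of the first $l-1$ indicators and $(N_j)_{j>l}$. Summing over $l$ proves the claim. ∎

### 5.5. Proof of Theorems 2.1 and 2.2

By Lemma 4.1, (4.3) and Lemma 4.3,
$$|V_h-V|\le\big|V_h[\hat\eta]-\bar V[\hat\eta]\big|+\big|\bar V[\eta]-\bar V[\gamma]\big|+C\big(h^{(q-2)/4}+\sqrt h+\varpi(h)\big). \tag{5.15}$$

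**Proof of Theorem 2.1.** Take $\varepsilon=h^{1/2-1/q}$. Lemma 5.1 gives $\sum_i\mathcal D_i\le Ch^{q/2-1}\varepsilon^{2-q}=C\varepsilon^2$. By Proposition 5.1, the first term of (5.15) is at most $C\varepsilon$. Proposition 5.2, applied in both directions, bounds the second term. The remaining terms are no larger than the claimed bound, since $(q-2)/4\ge1/2-1/q$. ∎

**Proof of Theorem 2.2.** Under Assumption 2.2 we may take $q=4$. In case (E), regularize the scheme, at a cost $O(h)$. Choose $\varepsilon$ as in Lemma 5.4. By Proposition 5.1, the first term of (5.15) is at most $C\lambda\sqrt\ell\le C\sqrt h\,\ell$. Proposition 5.3 gives the same bound for the second term. ∎
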